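# Bar and Slice LP Bounds for Orthogonal Packing under Complete Branching

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. 1D Relaxations with Fixed Intersection Variables
3. Scattered Packings
4. Worst-Case Strength of the Relaxations
5. Conclusions

## Abstract

We consider the $d$-dimensional Orthogonal Packing Problem (OPP) and its bar and slice LP relaxations. Belov, Kartak, Rohling and Scheithauer found the bars much stronger in practice and tightened them by probing on item intersection variables. We ask what these relaxations can prove when all intersection variables are branched on.

The ranking is then reversed. At every leaf, the slice LPs together imply the bar LPs. They are feasible at some leaf exactly if the items can be packed as products of unions of intervals.

We measure the remaining error by the number of containers needed per copy when an unrefuted instance is ordered many times. For bars, the worst case is $\Theta(2^d)$, as for the plain volume bound. For slices, it lies between $\frac12(3/2)^d$ and $(14/9)^d$, and it is $\Theta((3/2)^d)$ if all item sides exceed a third of the container side. For unrestricted sizes, the order $(3/2)^d$ is exact when the error is measured by the position-indexed LP or by dual-feasible functions.

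**Keywords:** packing, relaxation, probing, branching, worst-case analysis, dual-feasible function

## 1 Introduction

An instance of the *Orthogonal Packing Problem* (OPP) consists of a container with integer sides $W_1,\dots,W_d$, $d\ge2$, and a set $I=\{1,\dots,n\}$ of boxes with integer sides. The question is whether the boxes fit into the container simultaneously, axis-parallel and unrotated. Except in examples, we scale the container to the unit cube. The size $w_i^k\in(0,1]$ of item $i$ along axis $k$ is then a multiple of $1/W_k$.

### 1.1 Formulations and relaxations

Two items of a packing have disjoint projections on at least one axis. The ILP model of [BKRS09] records this by *intersection variables* $\delta_{ij}^k$, whose value 0 forces items $i$ and $j$ apart along axis $k$. The interval graph model [FS04a] works with the same relations.

The *bar relaxation* [Sch99] cuts the items into 1D pieces parallel to an axis. The *slice relaxation* cuts them orthogonally to an axis and retains only the volumes of the pieces. In the 3D experiments of [BKRS09], the bar LPs refuted far more instances than the slice LPs. That paper also tightens the bars by *probing*, i.e., by tentatively fixing a single $\delta_{ij}^k$, and regards this as a start on branching.

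Belov and Rohling [BR13] embedded tightened bar LPs in an interval graph algorithm, where graph conditions guarantee exactness. We know of no study of how far the LPs can get without such conditions.

### 1.2 Bounds and their worst case

Volume bounds can be improved by transforming the sizes with dual-feasible functions (DFFs) [FS04b]. Caprara [Cap08] compared harmonic packings with such a bound and obtained the asymptotic ratio $T_\infty^{d-1}$ for $d$-dimensional bin packing, where $T_\infty\approx1.691$. For $d=3$, a better algorithm is given in [KKR25]. In general dimension, $T_\infty^{d-1}$ is the best guarantee we know for a bound assembled from 1D information. It does not carry over to LPs with branching, because an instance that they cannot refute may violate a DFF bound by an exponential factor (Theorem 5).

For equal cubes, our question is related to the Shannon capacity of graphs [Sha56, Pol19, BBZ24] and to covering a complete graph by graphs of small fractional chromatic number [GMO26]. We take our lower-bound instances for slices from the capacity literature.

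### 1.3 Our contributions

Section 2 defines the *bar test* and the *slice test*, which are the limits of probing and branching with the respective LPs. It also introduces three measures of infeasibility $v\le\lambda\le\rho$. These are the best DFF bound, the position-indexed LP value, and the number of containers per copy in a large order.

Section 3 identifies the problem that the slice test solves and shows that this test dominates the bar test. Section 4 determines how large the three measures can be. Table 1 collects the results. The main new tool is a rounding that samples two points on an axis (Section 4.3). It gives the base $14/9\approx1.556$, which is below $T_\infty$. Unlike Caprara's bin-packing guarantee, ours concerns large orders of a fixed instance.

**Table 1.** The worst case over all instances passing a test, $d\ge3$

| Test | Item sizes | Measure | At least | At most |
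|---|---|---|---|---|
| bar | any, or all $>1/3$ | $v,\lambda,\rho$ | $2^{d-2}-\frac12$ | $2^{d-1}$ |
| slice | any | $\rho$ | $\frac12(3/2)^d$ | $(14/9)^d$ |
| slice | all $>1/3$ | $\rho$ | $\frac12(3/2)^d$ | $(3/2)^d$ |
| slice | any | $v,\lambda$ | $\frac12(3/2)^d$ | $(3/2)^d$ |

## 2 1D Relaxations with Fixed Intersection Variables

### 2.1 The bar and slice tests

A *leaf* is a choice of binary values $\delta_{ij}^k=\delta_{ji}^k$, $i\ne j$, such that

$$\sum_{k=1}^d\delta_{ij}^k\le d-1,\qquad\qquad \delta_{ij}^k=0\ \Rightarrow\ w_i^k+w_j^k\le1. \tag{1}$$

Let $J$ be a non-empty proper subset of the axes. A *$J$-pattern* is a set $P\subseteq I$ satisfying

$$\sum_{i\in P}\ \prod_{k\notin J}w_i^k\le1, \tag{2a}$$

$$\delta_{ij}^k=1\qquad\text{for all distinct } i,j\in P \text{ and all } k\in J. \tag{2b}$$

The system $\mathrm{LP}_J(\delta)$ has a variable $x_P\ge0$ for each $J$-pattern and reads

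$$\sum_P x_P\le1,\qquad\qquad \sum_{P\ni i}x_P=\prod_{k\in J}w_i^k\quad(i\in I). \tag{3}$$

If $J$ consists of all axes except $k$, this is the $k$-th bar LP, and (2b) is the exclusion rule of [BKRS09, Section 4]. If $J=\{k\}$, it is the $k$-th slice LP with the analogous rule. The other sets $J$ give the mixed relaxations that appear for $d\ge4$. Omitting (2b) gives the *root* LPs.

An instance *passes the bar test* if all $d$ bar LPs are feasible at some leaf. The *slice test* is defined in the same way.

At an inner node of a search tree, only the variables already fixed to 0 exclude patterns. Hence a node is never cut off if it can be completed to a leaf with feasible LPs. No sequence of probing and branching steps that uses only (1) and these LPs can therefore refute an instance passing the test. Conversely, complete branching refutes every instance that fails it.

### 2.2 Measures of infeasibility

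Let $\mathcal A$ be the set of vectors $a\in\mathbb Z_+^n$ such that one container holds $a_i$ copies of item $i$, for all $i$ simultaneously. The $d$-dimensional cutting-stock LP [GG65] with unit demands has the value

$$\rho=\min\Big\{\sum_{a\in\mathcal A}y_a:\ \sum_{a\in\mathcal A}a\,y_a\ge\mathbf 1,\ y\ge0\Big\}. \tag{4}$$

Rounding up a basic solution shows that $N$ copies of the instance need between $\rho N$ and $\rho N+n$ containers. A feasible instance has $\rho\le1$.

The *position-indexed LP*, cf. [Bea85], gives each item a probability distribution on its grid positions in the container. Let $\lambda$ be the smallest possible value of the maximal expected number of items covering a point. Items are regarded as open boxes.

A function $u:[0,1]\to[0,1]$ is a DFF if $\sum_j s_j\le1$ implies $\sum_j u(s_j)\le1$ for all finite sequences. Let $v$ be the supremum of $\sum_i\prod_k u_k(w_i^k)$ over all DFFs $u_1,\dots,u_d$. We use two DFFs from [FS04b]:

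- $u^{(1)}$, which equals $1/2$ at $1/2$ and equals 1 on $(1/2,1]$;
- $u^{(2)}$, which equals $1/2$ on $(1/3,2/3)$.

The following relations are standard.

**Lemma 1.** $v\le\lambda\le\rho$.

*Proof.* Take an optimal solution $y$ of (4), with all packings in grid positions. Give each placed copy the weight $y_a$ of its packing. Every item receives weight at least 1, and every point is covered by weight at most $\rho$. Normalizing gives $\lambda\le\rho$.

For a grid point $s$ of axis $k$, let $\bar u_k(s)$ be the maximum of $\sum_j u_k(s_j)$ over positive grid lengths with $\sum_j s_j\le s$. Spread the mass $\bar u_k(s+1/W_k)-\bar u_k(s)$ over the cell starting at $s$. The total mass is at most 1. A grid interval $(s,s+w)$ has mass $\bar u_k(s+w)-\bar u_k(s)\ge u_k(w)$. Integrating the expected coverage against the product of these $d$ measures gives $v\le\lambda$. ∎

## 3 Scattered Packings

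A *scattered packing* assigns to each item $i$ and axis $k$ a finite union of half-open intervals $A_i^k\subseteq[0,1)$ of total length $w_i^k$. The products $A_i^1\times\dots\times A_i^d$ must be pairwise disjoint. Equivalently, any two items have disjoint sets on some axis. An ordinary packing is the case in which each $A_i^k$ is a single interval.

**Theorem 2.** *For a leaf $\delta$, the following are equivalent:*

(a) *All $d$ slice LPs are feasible.*

(b) *There is a scattered packing in which $\delta_{ij}^k=0$ implies $A_i^k\cap A_j^k=\emptyset$.*

(c) *$\mathrm{LP}_J(\delta)$ is feasible for every non-empty proper subset $J$ of the axes.*

*Proof.* (a)⇒(b). Take a solution $x$ of the $k$-th slice LP. Assign disjoint intervals of lengths $x_P$ in $[0,1)$ to the patterns. Let $A_i^k$ be the union of the intervals whose patterns contain $i$. By (3), its length is $w_i^k$. If $\delta_{ij}^k=0$, then no pattern contains both items, so $A_i^k\cap A_j^k=\emptyset$. By (1), every pair has such an axis.

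(b)⇒(c). For $z\in[0,1)^J$, let $P(z)=\{i: z_k\in A_i^k \text{ for all } k\in J\}$. Two items of $P(z)$ have intersecting sets on all axes of $J$, so (2b) holds. They must then have disjoint sets on an axis outside $J$. Thus the products $\prod_{k\notin J}A_i^k$, $i\in P(z)$, are disjoint subsets of a unit cube, which gives (2a). Let $x_P$ be the volume of $\{z:P(z)=P\}$. These values satisfy (3).

(c)⇒(a) is immediate. ∎

Every scattered packing defines a leaf: put $\delta_{ij}^k=0$ exactly if $A_i^k\cap A_j^k=\emptyset$. We obtain

**Corollary 3.** *An instance passes the slice test if and only if it has a scattered packing. It then passes the bar test as well. For $d=2$, the two tests coincide.*

**Example 1.** Take three items $(2,2,1)$ and the container $(3,3,2)$. Condition (1) leaves a single leaf, with all pairs separated along axis 3.

The first two bar LPs are solved by singleton patterns, since the three relative demands are $1/3$ each. The third is solved by using each of the three pairs with weight $2/9$. However, the third slice LP admits only singletons and needs total weight $3/2$. The instance passes the bar test and fails the slice test.

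**Example 2.** For $q\ge2$, take $2q+1$ items $(2,q)$ and the container $(2q+1,2q+1)$. With all numbers modulo $2q+1$, give item $j$ the columns $j,j+1$ and the rows $qj,\dots,qj+q-1$. Only cyclically consecutive items share a column, and they share no row. So this is a scattered packing.

A true packing in a strip of width $2q+1$ needs height at least $3q$. Indeed, in a strip with $3q-1$ rows every item meets the $q$-th or the $2q$-th row, and each row meets at most $q$ items. Hence the strip-packing optimum can exceed the bound from probing by a factor arbitrarily close to $3/2$, even under complete branching.

For $q=2$ we get Shannon's arrangement of five squares [Sha56]. Two layers of it form a scattered packing of ten cubes $(2,2,2)$ in $(5,5,5)$, whereas only eight really fit. In particular, the nine cubes of [BKRS09, Example 1] can never be refuted by branching with the systems (3).

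**Observation 1.** Under complete branching, slices are strictly stronger than bars already for $d=3$, and neither test is exact.

## 4 Worst-Case Strength of the Relaxations

Put $m(w)=\lfloor1/w\rfloor$. Then $w\,m(w)>m(w)/(m(w)+1)\ge1/2$. Filling containers with grids of equal items, as in harmonic packing [LL85, Cap08], shows that an instance of total volume at most 1 has $\rho\le2^d$. This is the benchmark for the two tests.

### 4.1 The bar test

**Theorem 4.** *If some root bar LP is feasible, then $\rho\le2^{d-1}$. For every $d\ge3$, there is an instance with all sizes at least $1/2$ that passes the bar test, has feasible root slice LPs, and satisfies $v\ge2^{d-2}-\frac12$.*

*Proof.* Let $x$ solve the $d$-th bar LP, say. For a pattern $P$, stack one layer of height $w_i^d$ for each $i\in P$, and fill this layer with $\prod_{k<d}m(w_i^k)$ copies of $i$. Using these packings with weights $x_P$ produces item $i$ in the amount $\prod_{k<d}w_i^k\,m(w_i^k)\ge2^{-(d-1)}$. Hence $\rho\le2^{d-1}$.

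For the second claim, let $n=2^{d-1}-1$ and choose a rational $a>1/2$ with $na^{d-1}\le1$. Take $n$ items $(a,\dots,a,\frac12)$ and the leaf that separates all pairs along axis $d$ only. For every axis $k$,

$$\sum_i\prod_{l\ne k}w_i^l\le na^{d-1}\le1.$$

So each bar LP is solved by singleton patterns, and each root slice LP by the single pattern $I$. Applying $u^{(1)}$ on all axes gives $v\ge n/2$. ∎

Thus neither the root slices nor the fully branched bars improve the order $2^d$.

### 4.2 The slice test: a lower bound

The following arrangement on a torus is due to Schrijver and Polak; see [Pol19, Chapter 9] and [BBZ24]. We include a short verification.

**Theorem 5.** *For every $d\ge2$, there is an instance of equal cubes with side in $(1/3,1/2)$ that passes the slice test and has $v>\frac12(3/2)^d$.*

*Proof.* Let $n=(3^d+1)/2$ and $q=(n+1)/3$, which is an integer. Take $n$ cubes of side $q$ and a container of side $n$. On axis $k$, give cube $j\in\mathbb Z_n$ the $q$ cyclically consecutive cells starting at $3^{k-1}j \bmod n$. It suffices to show that for each difference $j\in\{1,\dots,n-1\}$, some residue $3^{k-1}j\bmod n$ with $1\le k\le d$ lies in $[q,n-q]$.

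Put $z=j/n\in(0,1)$. Then $3^dz=2j-z$, so $\lfloor3^dz\rfloor=2j-1$ is odd. Hence one of the first $d$ ternary digits of $z$, say the $k$-th, equals 1. This means that $3^{k-1}j\bmod n$ lies in $[n/3,2n/3)$. All integers of this interval belong to $[q,n-q]$.

We have found a scattered packing. Since $1/3<q/n<1/2$, the function $u^{(2)}$ gives $v\ge n/2^d$. ∎

### 4.3 The slice test: rounding to true packings

**Theorem 6.** *Every instance passing the slice test satisfies*

$$\rho\le(14/9)^d.$$

*Suppose in addition that on each axis either all sizes exceed $1/3$ or no size lies in $(1/2,2/3)$. Then $\rho\le(3/2)^d$.*

*Idea of the proof.* We replace the sets $A_i^k$ by intervals, one axis at a time. Items may be dropped or replicated, and only the expected number of copies matters.

Keeping the items whose sets contain a random point is good for small sizes, but loses half of the items of size just above $1/2$. Two random points, one for each end of the axis, give such items a second chance at the expense of the small ones. A mixture balances the two losses.

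*Proof.* Fix a scattered packing. While considering a single axis, we omit the index $k$. A *layout* gives each item $i$ a possibly empty family of pairwise disjoint open intervals of length $w_i$ in $(0,1)$, subject to the condition

$$A_i\cap A_j=\emptyset\ \Rightarrow\ \text{no interval of } i \text{ meets an interval of } j. \tag{5}$$

Given a layout on every axis, place a copy of item $i$ on each product of $d$ of its intervals, one from each axis. Copies of the same item are disjoint. Copies of different items are disjoint by (5), because their sets are disjoint on some axis. So we get a true packing.

Suppose that each axis has a random layout in which every item receives at least $c$ intervals in expectation. Choose these layouts independently. Every item then has at least $c^d$ copies in expectation. The probabilities of the resulting packings, multiplied by $c^{-d}$, are feasible in (4). Therefore

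$$\rho\le c^{-d}. \tag{6}$$

It remains to construct the random layouts.

*The one-point layout.* Draw $\xi$ uniformly from $[0,1)$. Give item $i$ exactly $m(w_i)$ intervals if $\xi\in A_i$, and none otherwise. Any two items with intervals have intersecting sets, so (5) holds. An item of size $w$ receives $w\,m(w)$ intervals in expectation.

*The two-point layout with parameter $t\in[0,1/2]$.* Put

$$r_t(w)=\begin{cases}\lfloor t/w\rfloor, & w\le t,\\ 1, & t<w\le1-t,\\ 0, & w>1-t,\end{cases}$$

and $b_i=w_i\,r_t(w_i)$. Note that $b_i\le1-t$. Draw $\xi,\eta$ independently and uniformly from $[0,1)$. Item $i$ receives

- $m(w_i)$ intervals if $A_i$ contains both points;
- $r_t(w_i)$ intervals filling $(0,b_i)$ if it contains only $\xi$;
- $r_t(w_i)$ intervals filling $(1-b_i,1)$ if it contains only $\eta$;
- no interval otherwise.

To check (5), let $i$ and $j$ both have intervals, with $A_i\cap A_j=\emptyset$. Then one set contains only $\xi$ and the other only $\eta$, so we need $b_i+b_j\le1$. If one of the sizes, say $w_i$, is at most $t$, then $b_i\le t$ and $b_j\le1-t$. Otherwise $b_i+b_j=w_i+w_j$, which is at most 1 because the sets are disjoint.

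An item of size $w$ receives $m(w)\,w^2+2r_t(w)\,w(1-w)$ intervals in expectation.

*The restricted axes.* If no size lies in $(1/2,2/3)$, use the one-point layout. It gives $w\,m(w)\ge2/3$ both for $w\le1/2$ and for $w\ge2/3$.

If all sizes exceed $1/3$, use the one-point layout with probability $1/3$, and otherwise the two-point layout with $t=0$. For $1/3<w\le1/2$, both give $2w>2/3$. For $w>1/2$, the expectation is

$$\tfrac13w+\tfrac23(2w-w^2)=\tfrac23+\tfrac13(2w-1)(2-w)\ge\tfrac23 .$$

By (6), this proves the second claim.

*Arbitrary sizes.* Use the one-point layout with probability $3/7$. Otherwise use the two-point layout, drawing $t=0.25,\ 0.35,\ 0.42$ with probabilities $\frac12,\ \frac14,\ \frac14$. Write $m=m(w)$, and let $\bar r$ be the mean of $r_t(w)$. The expected number of intervals is $h(w)/14$, where

$$h(w)=6mw+8mw^2+16\,\bar r\,w(1-w).$$

We show that $h(w)\ge9$ for all $w\in(0,1]$.

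Let $w\le1/8$. Then $t/w\ge2$, so $\lfloor t/w\rfloor\ge\frac23\,t/w$. The mean of $t$ is $0.3175$, which gives $16\,\bar r\,w>10/3$. Together with $mw>1-w$, this yields

$$h(w)\ge(1-w)\big(\tfrac{28}3+8w\big)=\tfrac{28}3-\tfrac43w-8w^2\ge\tfrac{217}{24}>9.$$

Table 2 splits $(1/8,1]$ into ranges on which $m$ and $\bar r$ are constant. On each range,

$$h'(w)=6m+16mw+16\,\bar r\,(1-2w)>0.$$

This is clear for $w\le1/2$. For $w>1/2$ we have $m=1$ and $\bar r\le1$, so $h'(w)\ge22-16w>0$. It therefore suffices to check the limit of $h$ at the left end of each range.

**Table 2.** The function $h$ for $w>1/8$

| Range of $w$ | $m$ | $\bar r$ | $h$ at the left end |
|---|---|---|---|
| $(1/8,\ 0.14]$ | 7 | 7/4 | 9.1875 |
| $(0.14,\ 1/7]$ | 7 | 3/2 | 9.8672 |
| $(1/7,\ 1/6]$ | 6 | 3/2 | 444/49 |
| $(1/6,\ 0.175]$ | 5 | 3/2 | 85/9 |
| $(0.175,\ 1/5]$ | 5 | 5/4 | 9.3625 |
| $(1/5,\ 0.21]$ | 4 | 5/4 | 9.28 |
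| $(0.21,\ 1/4]$ | 4 | 1 | 9.1056 |
| $(1/4,\ 1/3]$ | 3 | 1 | 9 |
| $(1/3,\ 1/2]$ | 2 | 1 | 28/3 |
| $(1/2,\ 0.58]$ | 1 | 1 | 9 |
| $(0.58,\ 0.65]$ | 1 | 3/4 | 9.0944 |
| $(0.65,\ 0.75]$ | 1 | 1/2 | 9.1 |
| $(0.75,\ 1]$ | 1 | 0 | 9 |

All these limits are at least 9. Thus (6) holds with $c=9/14$. ∎

The instances of Theorems 4 and 5 have all sizes above $1/3$. With Lemma 1, we obtain

**Corollary 7.** *Among instances with all sizes above $1/3$, the worst value of $\rho$ is $\Theta(2^d)$ for the bar test and $\Theta((3/2)^d)$ for the slice test.*

### 4.4 The slice test vs. the position-indexed LP and DFFs

For $\lambda$, the base $3/2$ needs no restriction on the sizes.

**Theorem 8.** *Every instance passing the slice test satisfies $v\le\lambda\le(3/2)^d$.*

*Proof.* Fix a scattered packing. For $0<s\le1/2$, let $U^{(s)}$ be the DFF of [FS04b] that equals 0 for $w<s$, equals $w$ for $s\le w\le1-s$, and equals 1 for $w>1-s$. Put

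$$g_s(w)=\tfrac23w+\tfrac13U^{(s)}(w).$$

We first show that, for any $s_1,\dots,s_d\in(0,1/2]$,

$$\sum_{i\in I}\prod_{k=1}^d g_{s_k}(w_i^k)\le1. \tag{7}$$

On each axis $k$, independently, draw a uniform point $\xi$ and let $F_k=\{i:\xi\in A_i^k\}$. With probability $1/3$, modify $F_k$ by deleting all items of size below $s_k$ and adding all items of size above $1-s_k$. Then $i\in F_k$ with probability $g_{s_k}(w_i^k)$.

Any two items of $F_k$ have intersecting sets on axis $k$: either both sets contain $\xi$, or their lengths sum to more than 1. Hence $F_1\cap\dots\cap F_d$ contains at most one item. Its expected cardinality is the left side of (7), which proves (7).

Next, for each size $w$ we put weights on grid intervals of length $w$.

- If $w\le1/2$, give weight $w$ to each of $(0,w)$ and $(1-w,1)$. Give weight $\frac23w$ to each $(jw,(j+1)w)$, $1\le j\le m(w)-2$. These intervals are disjoint, and their total weight is $\frac23(m(w)+1)\,w>\frac23$.
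- If $w>1/2$, give weight $\frac13$ to each of $(0,w)$ and $(1-w,1)$. The total weight is $\frac23$.

Let $p\in(0,1)$ and $s=\min\{p,1-p\}$. The weight covering $p$ is at most $g_s(w)$, as the following four cases show.

- If $w<s$, the two outer intervals miss $p$. The weight is at most $\frac23w=g_s(w)$.
- If $s\le w\le1/2$, the weight is at most $w=g_s(w)$.
- If $1/2<w\le1-s$, at most one interval contains $p$. The weight is at most $\frac13<g_s(w)$.
- If $w>1-s$, the weight is at most $\frac23<g_s(w)$.

Give each item the product of its $d$ weightings. Its total weight is at least $(2/3)^d$. By (7), every point of the container is covered by total weight at most 1. Normalizing gives $\lambda\le(3/2)^d$, and Lemma 1 completes the proof. ∎

By Theorem 5, this bound is attained up to a factor of 2 in every dimension, for both $v$ and $\lambda$.

## 5 Conclusions

Branching on intersection variables with slice LPs solves a definite relaxation of OPP, namely scattered packing. In 2D, this is also the limit of probing and branching with bar LPs. It is not exact, so an exact algorithm needs additional conditions, such as those of the interval graph model.

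In higher dimensions, the relaxation that is weaker in experiments at the root is the one that profits from branching. Complete branching leaves the bars at the order $2^d$ of the volume bound, while it brings the slices down to at most $(14/9)^d$. This suggests testing slice LPs with forbidden pairs at deep nodes of a search tree. Our results concern the strength of the bounds and say nothing about running times.

Two questions remain open. First, for unrestricted sizes we have only located the base of the worst-case $\rho$ between $3/2$ and $14/9$. By Theorem 8, a base above $3/2$ could not be certified by DFFs or by the position-indexed LP. Second, our rounding replicates items. It therefore does not give the same bound on the number of containers needed for a single copy of the instance.
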